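\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hI}{\hat{\mathcal{I}}}

\begin{document}
\begin{frontmatter}
\title{A short proof of the error rates for spectral estimation of mixed memberships in categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Grade of Membership (GoM) model describes categorical data whose subjects are shared among several latent classes. Qing proposed two algorithms that fit it from the singular vectors of a regularized Laplacian matrix. His main theorem bounds the membership error of every subject, and the relative error of the item parameters, by $O(\sqrt{\log(N)/(\rho N)})$, where $N$ is the number of subjects and $\rho$ is the sparsity parameter. This paper gives a short, self-contained proof for both algorithms. A single recursive inequality controls the entries of all powers of the degree-weighted noise matrix applied to a fixed vector. Summing a geometric series then places the rows of the rescaled singular vectors near a simplex. Beyond linear algebra, the only outside result used is Bernstein's inequality. As in the original argument, $\rho N/\log(N)$ must be large. The proof covers every regularization parameter $\tau\geq0$.
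\end{abstract}
\begin{keyword}
Categorical data\sep Grade of Membership model\sep regularized Laplacian matrix\sep Neumann series\sep leave-one-out
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}
Questionnaires, educational tests and rating systems record the responses of $N$ subjects to $J$ items. A subject in such data often resembles several typical respondents at once. The Grade of Membership (GoM) model \citep{woodbury} expresses this by giving each subject a vector of weights over $K$ latent classes. The statistical problem is to recover these weights, together with the expected response of each class to each item.

For polytomous responses, Qing \citep{qing} proposed two spectral algorithms, GoM-SRSC and GoM-CRSC. Theorem 1 of \citep{qing} gives their error rates, uniformly over subjects and down to a logarithmic number of responses per subject. The argument given there has three parts. (a) A row-wise bound for singular subspaces is imported from the general perturbation theory of \citep{ccfm}. That theory assumes independent noise entries, whereas the entries in a row of the Laplacian share a random degree, so further work is needed to apply it. (b) The passage from singular vectors to memberships is taken from \citep{qingwang}, which rests on robustness theorems for two vertex-hunting algorithms. (c) The error in the item parameters is split into two terms, of which only the first is estimated. We replace all three parts by direct arguments. The contributions are as follows.
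\begin{itemize}
\item We obtain the row-wise bound from one recursion, $m_{t+1}\leq5\eta m_t$, and a geometric series (Lemmas \ref{Powers} and \ref{Simplex}). The random degrees cost one term in the recursion. No population singular vectors are introduced, so there is no Davis--Kahan or Wedin theorem, no alignment of bases and no incoherence estimate.
\item We analyze both vertex-hunting algorithms with the same variance identity (Lemmas \ref{SP} and \ref{Cone}), and the item parameters with one exact formula.
\item The same proof works for every $\tau\geq0$, whereas \citep{qing} requires $\tau\geq M\max(N,J)$, with $M$ the largest possible response. This agrees with the insensitivity to $\tau$ seen in the simulations of \citep{qing}.
\end{itemize}

Section \ref{relatedwork} reviews earlier work and the ideas borrowed from it. Sections \ref{sec2} and \ref{sec3} recall the model and the algorithms. Section \ref{sec4} states the theorem, and Section \ref{sec5} concludes. The Appendix contains the complete proofs.

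\section{Related works}\label{relatedwork}
Two lines of research bear on the theorem: spectral estimation of mixed memberships, and entrywise analysis of eigenvectors.

For the GoM model, Chen and Gu \citep{chengu} gave a spectral method for binary responses. Chen, Huang and Gu \citep{chg} proved entrywise error bounds for polytomous and locally dependent data through a leave-one-block-out perturbation theory. Their estimator has no degree normalization, and in our setting their Assumption 3 requires $\rho N$ to be at least of order $\log^4(N)$. For vertex hunting, Gillis and Vavasis \citep{gv} derived the robustness of successive projection from strong convexity. Mao, Sarkar and Chakrabarti \citep{mao} introduced and analyzed SVM-cone. Lemmas \ref{SP} and \ref{Cone} are short versions of their arguments for bounded $K$, and we claim no novelty for these two statements. The positivity argument in Lemma \ref{Cone} is an empirical form of one in \citep{mao} and \citep[Lemma 2]{qing}.

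For entrywise analysis, the standard route compares the eigenvectors of the data, of its mean and of its leave-one-out versions by the Davis--Kahan theorem \citep{afwz,ccfm}. Ke and Wang \citep{kewang} extended it to the dependent entries of a regularized graph Laplacian. Later refinements use iterated leave-one-out \citep{bv} or local laws \citep{lww}. These works treat much more general spectra than we need. A second route expands an eigenvector in a Neumann series, as in Erd\H{o}s, Knowles, Yau and Yin \citep{ekyy} and Eldridge, Belkin and Wang \citep{ebw}. There the powers of the noise are bounded by counting walks in high moments, which loses logarithmic factors. For example, the blockmodel result of \citep{ebw} needs degrees of order $\log^{a}(N)$ with $a>2$.

Our proof takes the Neumann series from \citep{ekyy,ebw} and bounds its terms by comparing an iteration with its leave-one-out copies. That device is known from nonconvex optimization \citep{zb,mwcc} and approximate message passing \citep{bhx}. The closest relative of Lemma \ref{Powers} that we know is Han's delocalization estimate for first order methods \citep[Proposition 6.2]{han}. What we add is the observation that a very crude form of this device, which loses a constant factor at every step, is enough for the series. It yields the full rate at logarithmic sparsity and absorbs the degree normalization.

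\section{The Grade of Membership (GoM) model}\label{sec2}
\begin{table}[ht]
\centering
\small
\begin{tabular}{ll|ll}
\hline
Symbol&Description&Symbol&Description\\
\hline
$[m]$&$\{1,\ldots,m\}$&$X'$&Transpose\\
$X(i,:),\ X(:,j)$&Row $i$, column $j$&$X(\mathcal{I},:)$&Rows indexed by $\mathcal{I}$\\
$\|\cdot\|$&Euclidean or spectral norm&$\|X\|_F$&Frobenius norm\\
$\|x\|_1,\ \|x\|_\infty$&$l_1$ and $l_\infty$ vector norms&$\|X\|_{2\to\infty}$&$\max_i\|X(i,:)\|$\\
$\sigma_k(X)$&$k$-th largest singular value&$e_i,\ \one$&Basis vector, all-ones vector\\
\hline
\end{tabular}
\caption{Notation.}\label{symbols}
\end{table}

Table \ref{symbols} collects our notation. Let $N\geq2$. The membership matrix $\Pi\in[0,1]^{N\times K}$ has rows summing to one, and the item parameter matrix is $\Theta\in[0,M]^{J\times K}$ for a positive integer $M$. Under $\mathrm{GoM}(\Pi,\Theta)$, the response matrix $R$ has independent entries
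\begin{align*}
R(i,j)\sim\mathrm{Binomial}\Big(M,\frac{\mathscr{R}(i,j)}{M}\Big),\qquad\text{where }\mathscr{R}=\Pi\Theta'.
\end{align*}
Thus $\mathbb{E}(R)=\mathscr{R}$. Subject $i$ is a pure subject of class $k$ if $\Pi(i,:)=e_k'$. As in \citep{qing}, the model includes two identifiability conditions: every class has a pure subject, and $\Theta$ has rank $K$.

\section{Algorithms}\label{sec3}
We recall the algorithms of \citep{qing}. Let $D$ be the diagonal matrix of row sums of $R$. For a nonrandom $\tau\geq0$, put $D_\tau=D+\tau I$ and $L_\tau=D_\tau^{-1/2}R$. Write $\hat U\hat\Sigma\hat V'$ for the top-$K$ singular value decomposition of $L_\tau$, and set $\hat U_\tau=D_\tau^{1/2}\hat U$. Maxima and minima of matrices are entrywise.

\subsection{The GoM-SRSC algorithm}
Given vectors $x_1,\ldots,x_N\in\mathbb{R}^K$, the successive projection (SP) algorithm \citep{gv} selects indices $i_1,\ldots,i_K$ in turn. The index $i_{t+1}$ is any maximizer of $\|Qx_i\|$, where $Q$ projects onto the orthogonal complement of $x_{i_1},\ldots,x_{i_t}$.
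\begin{algorithm}[H]
\caption{\textbf{GoM-SRSC} \citep{qing}}\label{alg:SRSC}
\begin{algorithmic}[1]
\State Run SP on the rows of $\hat U_\tau$ and call the selected indices $\hI$.
\State $\hat Z=\max(0,\hat U_\tau\hat U_\tau(\hI,:)^{-1})$.
\State $\hat\Pi(i,:)=\hat Z(i,:)/\|\hat Z(i,:)\|_1$ for $i\in[N]$.
\State $\hat\Theta=\min(M,\max(0,R'\hat\Pi(\hat\Pi'\hat\Pi)^{-1}))$.
\end{algorithmic}
\end{algorithm}

\subsection{The GoM-CRSC algorithm}
Given unit vectors $y_1,\ldots,y_N$ and a tolerance $\delta$, the SVM-cone algorithm \citep{mao} finds a solution $(\hat w,\hat b)$ of
\begin{align}\label{svm}
\text{maximize } b\quad\text{subject to}\quad\|w\|\leq1\ \text{ and }\ w'y_i\geq b\text{ for all }i\in[N].
\end{align}
It retains the points with $\hat w'y_i\leq\hat b+\delta$, divides them into $K$ clusters, and selects one index from each. Following \citep{mao}, we take $\delta$ to be a constant multiple of the row-wise error bound. Algorithm 1 of \citep{mao} leaves the clustering rule open. We allow any rule, such as single linkage, that recovers $K$ groups whose diameters are sufficiently small compared with their mutual distances.

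Let $D_{\hat U}$ be diagonal with entries $1/\|\hat U(i,:)\|$, and put $\hat U_*=D_{\hat U}\hat U$.
\begin{algorithm}[H]
\caption{\textbf{GoM-CRSC} \citep{qing}}\label{alg:CRSC}
\begin{algorithmic}[1]
\State Run SVM-cone on the rows of $\hat U_*$ and call the selected indices $\hI$.
\State $\hat Z_*=\max(0,\hat U\hat U_*(\hI,:)^{-1}D_{\hat U}(\hI,\hI)D_\tau^{-1/2}(\hI,\hI))$.
\State Apply steps 3 and 4 of Algorithm \ref{alg:SRSC} with $\hat Z_*$ in place of $\hat Z$.
\end{algorithmic}
\end{algorithm}
The two algorithms differ only in how they select $\hI$.
\begin{lem}\label{Same}
Suppose that $\hat U$ has no zero row and $\hat U(\hI,:)$ is invertible. Given this index set $\hI$, Algorithms \ref{alg:SRSC} and \ref{alg:CRSC} return the same $\hat\Pi$ and $\hat\Theta$.
\end{lem}

\section{Asymptotic consistency}\label{sec4}
Define the sparsity parameter $\rho=\max_{j,k}\Theta(j,k)$, the matrix $B=\Theta/\rho\in[0,1]^{J\times K}$, and the rate
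\begin{align*}
\eps=\sqrt{\frac{\log(N)}{\rho N}}.
\end{align*}
We use the hypotheses of \citep{qing}.
\begin{assum}\label{Assum1}
$\rho\max(N,J)\geq M^2\log(N+J)$.
\end{assum}
\begin{con}\label{Con1}
For a constant $c_0\in(0,1]$, we have $K\leq1/c_0$, $\ c_0N\leq J\leq N/c_0$, $\ \sigma_K^2(\Pi)\geq c_0N$ and $\sigma_K^2(B)\geq c_0N$.
\end{con}
This is Condition 1 of \citep{qing}, where $O(\cdot)$ denotes equality of orders, with the constant made explicit. Its further requirement on class sizes is automatic, because $\sum_i\Pi(i,k)\geq\sigma_K^2(\Pi)$. In this paper $O(\cdot)$ denotes an upper bound.

\begin{thm}\label{Main}
Under $\mathrm{GoM}(\Pi,\Theta)$, let Assumption \ref{Assum1} and Condition \ref{Con1} hold, and let $\tau\geq0$. There is a constant $\eps_0>0$ such that, if $\eps\leq\eps_0$, then with probability $1-O(N^{-3})$ the output of GoM-SRSC is well defined and satisfies
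\begin{align*}
\max_{i\in[N]}\|e_i'(\hat\Pi-\Pi\mathcal{P})\|_1=O\Big(\sqrt{\frac{\log(N)}{\rho N}}\Big)
\quad\text{and}\quad
\frac{\|\hat\Theta-\Theta\mathcal{P}\|_F}{\|\Theta\|_F}=O\Big(\sqrt{\frac{\log(N)}{\rho N}}\Big)
\end{align*}
for a $K\times K$ permutation matrix $\mathcal{P}$. Here $\eps_0$ and the implied constants depend only on $c_0$. The same holds for GoM-CRSC with $\delta=A\eps$, for any constant $A\geq A_0(c_0)$, where the constants may also depend on $A$.
\end{thm}
In particular, no constant depends on $M$, $\rho$ or $\tau$.

\begin{rem}\label{small}
The requirement $\eps\leq\eps_0$ is not printed in Theorem 1 of \citep{qing}, but its proof assumes it. Lemma 5 there requires $\sigma_K(\mathscr{L}_\tau)\gg\sqrt{\rho N\log(N)/\tau}$, where $\mathscr{L}_\tau=(\mathbb{E}D_\tau)^{-1/2}\mathscr{R}$. Since $\|\mathscr{L}_\tau\|\leq\rho\sqrt{NJ/\tau}$, this forces $\rho N\gg\log(N)$.

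The requirement cannot simply be dropped. Take $K=M=1$, $N=2J$ and $\Theta=\rho\one$ with $\rho=\log(N+J)/N$. Assumption \ref{Assum1} and Condition \ref{Con1} hold, but the rows of $R$ vanish independently with probability $(1-\rho)^J\sim(N+J)^{-1/2}$. With probability tending to one some row vanishes, and then both algorithms divide by zero. For $\eps>\eps_0$ the membership bound is trivially true whenever $\hat\Pi$ exists, since its left side is at most $2$. We make no claim about $\hat\Theta$ in that range.
\end{rem}

\section{Conclusion}\label{sec5}
We have proved the error rates of GoM-SRSC and GoM-CRSC from Bernstein's inequality and linear algebra, for every regularization parameter. Two choices keep the proof short. First, the algorithms only need the rescaled singular vectors to be close to $\Pi C$ for some well-conditioned matrix $C$, and the singular vector equations supply such a matrix directly. Second, the leave-one-out comparison is applied to matrix powers, where it needs no spectral perturbation theory. We have used the boundedness of $K$ freely and have not tracked how the constants grow with it.

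\appendix
\section{Proofs under GoM}
\subsection{Proof of Lemma \ref{Same}}
\begin{proof}
By the definitions of $\hat U_*$ and $\hat U_\tau$,
\begin{align*}
\hat U_*(\hI,:)^{-1}D_{\hat U}(\hI,\hI)D_\tau^{-1/2}(\hI,\hI)=\hat U(\hI,:)^{-1}D_\tau^{-1/2}(\hI,\hI)=\hat U_\tau(\hI,:)^{-1}.
\end{align*}
Hence $\hat Z_*=D_\tau^{-1/2}\hat Z$, and normalizing the rows removes the factor $D_\tau^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}
Below, $c$ is a positive constant that depends only on $c_0$ and may change between occurrences, and $\eps_0$ is taken small enough for each step. For vectors in $\mathbb{R}^K$ and $K\times K$ matrices, $O(\eps)$ may be read in any of the usual norms, since $K$ is bounded. Lemmas \ref{Powers} and \ref{Simplex} are the probabilistic part of the proof. Everything after them is deterministic.

\begin{lem}[Powers of the noise]\label{Powers}
Let $W$ be a symmetric $n\times n$ random matrix with independent entries on and above the diagonal. Suppose that $\eta,p_0>0$ satisfy
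\begin{align}\label{conc}
\mathbb{P}(\|W\|>\eta)\leq p_0\quad\text{and}\quad\mathbb{P}(|e_i'Wv|>\eta\|v\|_\infty)\leq p_0\quad\text{for all }i\in[n]\text{ and all fixed }v\in\mathbb{R}^n.
\end{align}
Let $S$ be diagonal with $S(l,l)=f_l(e_l'W\one)$, where each $f_l:\mathbb{R}\to[0,1]$ is a fixed $\eta^{-1}$-Lipschitz function. Then for each fixed $u\in\mathbb{R}^n$, with probability at least $1-(n^2+1)p_0$,
\begin{align*}
\|(WS)^tu\|_\infty\leq(5\eta)^t\|u\|_\infty\qquad\text{for all }t\geq0.
\end{align*}
\end{lem}
\begin{proof}
Let $W_i$ be $W$ with row $i$ and column $i$ set to zero, and build $S_i$ from $W_i$ as $S$ is built from $W$. Put
\begin{align*}
u_t=(WS)^tu,\qquad u_t^{(i)}=(W_iS_i)^t(u-u(i)e_i),\qquad m_t=\max_{i\in[n]}\|u_t-u_t^{(i)}\|.
\end{align*}
The $i$-th entry of $u_t^{(i)}$ is zero, so $|u_t(i)|\leq m_t$ for every $i$. Therefore
\begin{align*}
\|u_t\|_\infty\leq m_t\quad\text{and}\quad\|u_t^{(i)}\|_\infty\leq2m_t.
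\end{align*}
The vector $S_iu_t^{(i)}$ is a function of $W_i$, so it is independent of $e_i'W$. By \eqref{conc}, with the stated probability we have $\|W\|\leq\eta$ and $|e_i'WS_iu_t^{(i)}|\leq\eta\|u_t^{(i)}\|_\infty$ for all $i\in[n]$ and $0\leq t<n$. On this event, consider for $t<n$ the identity
\begin{align*}
u_{t+1}-u_{t+1}^{(i)}=WS(u_t-u_t^{(i)})+W(S-S_i)u_t^{(i)}+(W-W_i)S_iu_t^{(i)}.
\end{align*}
The first term has norm at most $\eta m_t$. For $l\neq i$ we have $|S(l,l)-S_i(l,l)|\leq|W(l,i)|/\eta$, so the second has norm at most $\|We_i\|\,\|u_t^{(i)}\|_\infty\leq2\eta m_t$. The third equals $(e_i'WS_iu_t^{(i)})e_i$, so it has norm at most $2\eta m_t$. Hence
\begin{align*}
m_{t+1}\leq5\eta\,m_t.
\end{align*}
Since $m_0=\|u\|_\infty$, the claim follows for $t\leq n$. For $t>n$, it follows from $\|u_t\|\leq\eta^t\sqrt n\,\|u\|_\infty$.
\end{proof}

We apply the lemma with
\begin{align*}
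E=R-\mathscr{R},\qquad W=\begin{pmatrix}0&E\\E'&0\end{pmatrix},\qquad n=N+J,\qquad\nu=\rho\max(N,J),\qquad\eta=6\sqrt{\nu\log(n)}=O(\eps\rho N).
\end{align*}
Bernstein's inequality \citep[Theorem 1.4]{tropp} states that independent, centered, symmetric $d\times d$ matrices $Y_k$ with $\|Y_k\|\leq M$ and $\|\sum_k\mathbb{E}Y_k^2\|\leq\nu$ satisfy
\begin{align*}
\mathbb{P}\Big(\Big\|\sum_kY_k\Big\|\geq\eta\Big)\leq2d\exp\Big(-\frac{\eta^2}{2\nu+2M\eta/3}\Big).
\end{align*}
Assumption \ref{Assum1} gives $M\eta\leq6\nu$, so the right side is at most $2dn^{-6}$. The entries of $E$ are independent and centered, with $|E(i,j)|\leq M$ and variance at most $\rho$. The inequality therefore applies to $W=\sum_{i,j}E(i,j)(e_ie_{N+j}'+e_{N+j}e_i')$ with $d=n$, and to $e_i'Wv/\|v\|_\infty$ with $d=1$. Thus \eqref{conc} holds with $p_0=2n^{-5}$.

Next, rescale the degrees and the singular vectors by setting
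\begin{align*}
\gamma=\tau+\tfrac12c_0\rho N,\qquad T=\gamma D_\tau^{-1},\qquad X=\sqrt{N/\gamma}\;\hat U_\tau=\sqrt N\,T^{-1/2}\hat U.
\end{align*}

\begin{lem}[Empirical simplex]\label{Simplex}
With probability $1-O(N^{-3})$, we have $\|E\|\leq\eta$, the diagonal entries of $T$ lie in $[c,1]$, and some random $K\times K$ matrix $C$ satisfies
\begin{align}\label{simplex}
\|X-\Pi C\|_{2\to\infty}=O(\eps),\qquad\|C\|=O(1),\qquad\sigma_K(C)\geq\tfrac12.
\end{align}
\end{lem}
\begin{proof}
Let $d_i=\mathbb{E}D(i,i)$. Since $\sum_jB(j,k)\geq\sum_jB(j,k)^2\geq c_0N$ for every $k$, we have $c_0\rho N\leq d_i\leq\rho J$. Also $\eta\leq c_0\rho N/2\leq\gamma$, because $\eps$ is small. So Lemma \ref{Powers} applies with
\begin{align*}
f_i(s)=\frac{\gamma}{\max(\gamma,\tau+d_i+s)}\quad(i\in[N]),\qquad f_{N+j}\equiv1\quad(j\in[J]).
\end{align*}
With probability $1-O(N^{-3})$, its conclusion holds for all $2K$ columns of the block diagonal matrix $\mathrm{diag}(\Pi,B)$, and moreover $\|E\|=\|W\|\leq\eta$ and $|D(i,i)-d_i|=|e_i'W\one|\leq\eta$ for all $i\in[N]$. We work on this event. Then $\gamma\leq D_\tau(i,i)=O(\gamma)$, which proves the claim about $T$ and shows that $S=\mathrm{diag}(T,I)$.

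Fix $k\in[K]$, and let $x=X(:,k)$, $v=\sqrt N\,\hat V(:,k)$ and $\lambda=\sigma_k(T^{1/2}R)$. Since $\sigma_K(\mathscr{R})\geq\rho\sigma_K(\Pi)\sigma_K(B)\geq c_0\rho N$, we have
\begin{align*}
\lambda\geq c\,(\sigma_K(\mathscr{R})-\eta)\geq c\rho N,\qquad\text{and so}\qquad5\eta/\lambda=O(\eps)\leq\tfrac12.
\end{align*}
Because $T^{1/2}R=\sqrt\gamma\,L_\tau$, the singular vector equations read $Rv=\lambda x$ and $R'Tx=\lambda v$. Substituting $R=\rho\Pi B'+E$ turns them into
\begin{align*}
z=z_0+\lambda^{-1}WSz,\qquad\text{where}\quad z=\begin{pmatrix}x\\v\end{pmatrix},\quad z_0=\begin{pmatrix}\Pi a\\B\tilde a\end{pmatrix},\quad a=\frac{\rho B'v}{\lambda},\quad\tilde a=\frac{\rho\Pi'Tx}{\lambda}.
\end{align*}
The norms of $B$, $v$, $\Pi$ and $Tx$ are all $O(\sqrt N)$, so $a$ and $\tilde a$ are $O(1)$. Thus $z_0$ is a combination, with bounded random coefficients, of the $2K$ fixed columns above, whose entries lie in $[0,1]$. As $\|WS\|\leq\eta<\lambda$, the Neumann series for $z$ converges, and
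\begin{align*}
\|x-\Pi a\|_\infty\leq\|z-z_0\|_\infty\leq\sum_{t\geq1}\frac{\|(WS)^tz_0\|_\infty}{\lambda^t}\leq(\|a\|_1+\|\tilde a\|_1)\sum_{t\geq1}\Big(\frac{5\eta}{\lambda}\Big)^t=O(\eps).
\end{align*}
Taking $a$ as the $k$-th column of $C$ gives the first two parts of \eqref{simplex}. The third follows from $\|\Pi\|\leq\sqrt N$ and
\begin{equation*}
\sqrt N\leq\sigma_K(X)\leq\|\Pi\|\,\sigma_K(C)+O(\eps\sqrt N).\qedhere
\end{equation*}
\end{proof}

From now on we stay on the event of Lemma \ref{Simplex}. Write $x_i'$ for the rows of $X$ and $s_k'$ for the rows of $C$, so that $x_i=\sum_k\Pi(i,k)s_k+O(\eps)$. We show that each vertex-hunting algorithm selects indices $i_1,\ldots,i_K$ such that, after relabeling the classes,
\begin{align}\label{pure}
\Pi(i_k,:)=e_k'+O(\eps)\qquad\text{for }k\in[K].
\end{align}
Both proofs use the variance identity, valid for any probability vector $p$ and any vectors $q_1,\ldots,q_K$:
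\begin{align}\label{variance}
\sum_kp_k\|q_k\|^2-\Big\|\sum_kp_kq_k\Big\|^2=\sum_{k<l}p_kp_l\|q_k-q_l\|^2.
\end{align}

\begin{lem}\label{SP}
The indices selected by SP satisfy \eqref{pure}.
\end{lem}
\begin{proof}
SP makes the same choices on $\hat U_\tau$ and on its multiple $X$. Suppose that \eqref{pure} holds for $k\leq t$, where $0\leq t<K$. Then $x_{i_k}=s_k+O(\eps)$ for $k\leq t$, so the matrix with columns $x_{i_1},\ldots,x_{i_t},s_{t+1},\ldots,s_K$ has smallest singular value at least $1/4$. Let $Q$ be the next projection used by SP, and put $q_k=Qs_k$. It follows that
\begin{align*}
\|q_k\|=O(\eps)\ \text{ for }k\leq t,\qquad\|q_k\|\geq\tfrac14\ \text{ for }k>t,\qquad\|q_k-q_l\|\geq\tfrac14\ \text{ for }l>k>t.
\end{align*}
Let $h=\max_k\|q_k\|^2\geq1/16$ and $p=\Pi(i_{t+1},:)$. Comparing $i_{t+1}$ with a pure subject of a class attaining $h$ gives $\|\sum_kp_kq_k\|^2\geq h-O(\eps)$. By \eqref{variance},
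\begin{align*}
\sum_kp_k(h-\|q_k\|^2)+\sum_{k<l}p_kp_l\|q_k-q_l\|^2=O(\eps),
\end{align*}
and every term on the left is nonnegative. The first sum gives $p_k=O(\eps)$ for $k\leq t$. So the largest weight $p_l\geq1/K$ has $l>t$, and the second sum gives $p_k=O(\eps)$ for all other $k>t$. Relabeling $l$ as $t+1$ completes the induction. The constants stay bounded because there are at most $1/c_0$ steps.
\end{proof}

\begin{lem}\label{Cone}
The matrix $\hat U$ has no zero row. If $\delta=A\eps$ with $A\geq A_0(c_0)$, the indices selected by SVM-cone satisfy \eqref{pure}, with constants that may depend on $A$.
\end{lem}
\begin{proof}
Let $G$ have rows $g_k'=s_k'/\|s_k\|$. By \eqref{simplex}, $1/2\leq\|s_k\|=O(1)$ and $\sigma_K(G)\geq c$, so $\|g_k-g_l\|\geq c$ for $k\neq l$. Also $\|\Pi(i,:)C\|\geq1/(2\sqrt K)$, so $x_i\neq0$. The $i$-th row of $\hat U_*$, written as a column, is therefore
\begin{align}\label{rows}
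y_i=\frac{x_i}{\|x_i\|}=\frac1{r_i}\sum_kp_{ik}g_k+O(\eps),\qquad\text{where}\quad p_{ik}=\frac{\Pi(i,k)\|s_k\|}{\sum_l\Pi(i,l)\|s_l\|},\quad r_i=\Big\|\sum_kp_{ik}g_k\Big\|\in[c,1].
\end{align}

We first describe the hyperplane through $g_1,\ldots,g_K$. The matrix $H=\Pi'T\Pi/N$ has nonnegative entries, and $H(k,k)\geq c\,\sigma_K^2(\Pi)/N\geq c$. From $X'TX=NI$ and \eqref{simplex} we get $C'HC=I+O(\eps)$, and hence $(CC')^{-1}=H+O(\eps)$. So $\beta=(GG')^{-1}\one$ has entries
\begin{align*}
\beta_k=\sum_l\|s_k\|\,\|s_l\|\,H(k,l)+O(\eps)\geq c,
\end{align*}
and they are $O(1)$. Put $b=1/\|G'\beta\|$ and $w=bG'\beta$. Then $\|w\|=1$, $w'g_k=b$ for every $k$, and $c\leq b\leq1$.

By \eqref{rows}, $w'y_i\geq b-O(\eps)$ for all $i$, so the optimum of \eqref{svm} satisfies $\hat b\geq b-O(\eps)$. The constraints at pure subjects then give $\hat w'g_k\geq\hat b-O(\eps)\geq b-O(\eps)$. On the other hand,
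\begin{align*}
\sum_kb\beta_k(\hat w'g_k-b)=(\hat w-w)'w\leq0.
\end{align*}
The weights $b\beta_k$ are bounded above and below by positive constants, so $\hat w'g_k=b+O(\eps)$ for every $k$, and $\hat b=b+O(\eps)$. Substituting in \eqref{rows} gives
\begin{align*}
\hat w'y_i-\hat b=b\,(1/r_i-1)+O(\eps)\qquad\text{for all }i\in[N],
\end{align*}
with a constant that does not depend on $A$.

A pure subject has $r_i=1$, so it is retained when $A\geq A_0$. Conversely, a retained subject has $1-r_i^2=O(\eps)$, and \eqref{variance} gives $\sum_{k<l}p_{ik}p_{il}\|g_k-g_l\|^2=O(\eps)$. If $p_{il}$ is its largest weight, then $p_{ik}=O(\eps)$ for all $k\neq l$. Hence $\Pi(i,:)=e_l'+O(\eps)$ and $y_i=g_l+O(\eps)$. The retained points thus form $K$ nonempty groups of diameter $O(\eps)$ at mutual distances at least $c$. Any choice of one index from each group satisfies \eqref{pure}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
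By Lemmas \ref{SP} and \ref{Cone}, either algorithm selects an index set $\hI$ satisfying \eqref{pure}. The relabeling there defines $\mathcal{P}$, so we may take $\mathcal{P}=I$. Then $X(\hI,:)=C+O(\eps)$ has an inverse of norm $O(1)$. By Lemma \ref{Same}, it suffices to follow steps 2--4 of Algorithm \ref{alg:SRSC}.

By \eqref{simplex}, every row of
\begin{align*}
\hat U_\tau\hat U_\tau(\hI,:)^{-1}-\Pi=\big(X-\Pi X(\hI,:)\big)X(\hI,:)^{-1}
\end{align*}
is $O(\eps)$. Taking positive parts moves no entry away from $\Pi$, so $\|\hat Z(i,:)-\Pi(i,:)\|_1=O(\eps)$. In particular $\|\hat Z(i,:)\|_1=1+O(\eps)$, and normalizing gives
\begin{align*}
\max_{i\in[N]}\|e_i'(\hat\Pi-\Pi)\|_1=O(\eps).
\end{align*}

It follows that $\|\hat\Pi-\Pi\|=O(\eps\sqrt N)$ and $\sigma_K(\hat\Pi)\geq c\sqrt N$. So $F=\hat\Pi(\hat\Pi'\hat\Pi)^{-1}$ exists and $\|F\|=O(N^{-1/2})$. Since $\hat\Pi'F=I$, we have the exact formula
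\begin{align*}
R'F-\Theta=E'F+\Theta(\Pi-\hat\Pi)'F.
\end{align*}
Truncation to $[0,M]$ moves no entry away from $\Theta$. Therefore
\begin{align*}
\|\hat\Theta-\Theta\|_F\leq\sqrt K\,\eta\|F\|+\|\Theta\|_F\|\hat\Pi-\Pi\|\,\|F\|=O(\eps\rho\sqrt N)+O(\eps)\|\Theta\|_F.
\end{align*}
Dividing by $\|\Theta\|_F\geq\rho\sqrt{c_0N}$ completes the proof.
\end{proof}

\end{document}
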